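# A Short Proof of the COBRA Guarantees, After Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits contextual bandits in which strategic agents inflate their reported features to be selected more often. The main theorem of Verma et al. (2025) asserts that their algorithm, COBRA, has regret $\tilde O(Cd\sqrt T+\sqrt{NT})$ under over-reporting and is approximately incentive compatible. We cannot prove that theorem for the algorithm as printed, because it is false. Two separate steps of the algorithm each cause linear regret on a deterministic instance with three agents, two dimensions and $C=4$, and the first also breaks incentive compatibility. We correct these two steps and prove both guarantees under the original hypotheses, for linear and non-linear rewards together. Everything follows from one short inequality about a single agent. The same inequality removes the $\sqrt{NT}$ term from the incentive bound and, for a variant of the correction, removes the coverage constant $C$.

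## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses an arm from its features, and collects a noisy reward (Li et al., 2010). On a marketplace the features come from the sellers, and a seller who exaggerates can take recommendations away from better competitors. A platform that uses no payments can respond by removing sellers who deliver less than they promise.

COBRA (Verma et al., 2025) judges each seller's promises with an estimator fitted to the other sellers' data. Its main guarantee is their Theorem 4, which their Theorem 5 extends to non-linear rewards. This leads to our question: ***What is the least that a proof of this guarantee needs?*** It needs three things, and the printed algorithm does not supply the first two.

**① The selected arm must be optimistic.** The original proof uses that the selected arm has the largest upper confidence bound. However, COBRA's validity check can reject that arm, even when it is truthful and optimal.

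**② The test must remember what was promised.** Regret depends on the estimate in force when an arm was selected. COBRA's test re-evaluates all past reports with the newest estimator. Lemma 6 of Verma et al. bounds the re-evaluated sum, but is applied to the sum of estimates made at selection time.

**③ The promise must be close to the optimistic estimate.** The validity check is meant to ensure this. We let it decide which estimate is recorded, and not which arm is played.

Our contributions are the following.

- **A corrected mechanism.** Sec. 3 defines a test that records one pessimistic estimate per round and never revises it.
- **A short proof.** Sec. 4 obtains the regret and incentive guarantees from a single per-agent bound, Lemma 2. One argument replaces the separate linear and non-linear analyses in Lemmas 4–9 and Theorems 2–5 of Verma et al. We use none of their results.
- **Counterexamples.** Sec. 5 disproves the printed theorem and shows that neither correction suffices alone.

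### 1.1 Related Work

**Strategic multi-armed bandits.** Braverman et al. (2019) study arms that withhold part of their reward. Feng et al. (2020) study arms that inflate rewards within a budget. Here the rewards are beyond the agents' control, and only the features are manipulated.

**Strategic contextual bandits.** The closest earlier argument is that of Kleine Buening et al. (2024). Their OptGTM adds up pessimistic estimates made at selection time and eliminates an arm whose rewards fall behind this total. The recorded test, and the idea of bounding an arm's damage by its survival, are theirs. They use a separate estimator for each arm and measure equilibrium regret against all arms, so their theorems differ from the one considered here.

The leave-one-out estimates, the validity check and the confidence schedule come from Verma et al. (2025). So does the plan of combining optimism with the test and converting regret into selection counts. What we add is the new role of the check, the shorter and sharper analysis, and the counterexamples. Li and Zhong (2026) use a related test for best-arm identification and note that COBRA's optimism assumption is restrictive. Our counterexamples satisfy that assumption.

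**Model selection.** Tests that compare claimed performance with realized rewards also underlie regret bound balancing and elimination (Pacchiano et al., 2020).

## 2 Contextual Bandits with Strategic Agents

**Contextual bandits.** There are $N$ agents and $T$ rounds. In round $t$, an exogenous context gives each agent $a$ a true feature $x^\star_{t,a}\in\mathcal X$. Each agent in the active set $\mathcal N_t$ reports some $x_{t,a}\in\mathcal X$, using any history-dependent strategy. The learner selects $a_t\in\mathcal N_t$ and observes
$$y_t=f(x^\star_{t,a_t})+\varepsilon_t .$$
Here $|f|\le B$, and $\varepsilon_t$ is $R$-sub-Gaussian given everything that precedes it. Write $x_t=x_{t,a_t}$, and let $S_t(a)$ count the selections of $a$ in rounds $1,\dots,t$.

**Strategic manipulations by agents.** Agent $a$ has utility $\mathbb E[S_T(a)]$. It is *truthful* if $x_{t,a}=x^\star_{t,a}$ for all $t$. It *over-reports* if $f(x_{t,a})\ge f(x^\star_{t,a})$ for all $t$, which includes the truthful case. The *gain* of a unilateral deviation is the increase in the deviator's utility when all other agents stay truthful.

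**Performance measure.** As in Verma et al., regret is measured against the best active agent:
$$\mathfrak R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{a\in\mathcal N_t}f(x^\star_{t,a})-f(x^\star_{t,a_t})\in[0,2B].$$
If no agent remains, play stops and the sum ends. The *gap condition* requires the best agent to beat every other by at least $\Delta_{\min}>0$. We need it only in rounds where all agents are active.

**Confidence bounds.** From the pairs $(x_s,y_s)_{s<t}$, a base algorithm computes an estimate $f_t$ and a width $h_t\ge0$. Set $\mathrm{UCB}_t=f_t+h_t$ and $\mathrm{LCB}_t=f_t-h_t$. The subscript $(t,-a)$ denotes the same objects computed without agent $a$'s observations. With $\delta_0=\delta/(2(N+1))$, the base algorithm must satisfy two conditions.

- **(B1)** Under truthful reporting, each of the $N+1$ bounds $|f_t-f|\le h_t$ and $|f_{t,-a}-f|\le h_{t,-a}$ holds on $\mathcal X$ for all $t$, with probability at least $1-\delta_0$.
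- **(B2)** On every run, $\sum_{t\le T}h_t(x_t)\le H$ for a constant $H$.

The *coverage constant* is any $C\ge1$ with $h_{t,-a}\le Ch_t$ for all $a$ and $t\le T$.

For **non-linear rewards**, (B1) is what Verma et al. call LOOM-compatibility. They also assume $(\sum_t h_t(x_t)^2)^{1/2}=\tilde O(\tilde d)$ for an effective dimension $\tilde d$. By Cauchy–Schwarz, this gives (B2) with $H=\tilde O(\tilde d\sqrt T)$.

For **linear rewards**, $f(x)=\theta_\star^\top x$ with $\|\theta_\star\|_2\le S$, and $\|x\|_2\le L$ on $\mathcal X\subset\mathbb R^d$. We take $d\ge2$, appending a zero coordinate if necessary. A data set of $j-1$ observations gives
$$V=\lambda I+\sum_s x_sx_s^\top,\qquad \hat\theta=V^{-1}\sum_s x_sy_s,\qquad \alpha(j)=R\sqrt{d\log\frac{1+jL^2/\lambda}{\delta_0}}+\sqrt\lambda\,S .$$
The estimate is $\hat\theta^\top x$ and the width is $\alpha(j)\|x\|_{V^{-1}}$. Standard results give (B1) and (B2) with $H=\tilde O(d\sqrt T)$; see App. A.2. In this case Verma et al. define $C$ by $V_t\preceq C^2V_{t,-a}$, which implies our condition.

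The guarantees under over-reporting rest on their Assumption 2, which we keep.

**Assumption 1 (Optimism).** For all $t$ and $a\in\mathcal N_t$, $\;f(x_{t,a})\le \mathrm{UCB}_t(x_{t,a})$.

## 3 Leave-One-Out-based Mechanism with Recorded Estimates

**① Allowance for noise.** Set $\beta(0)=0$ and $\beta(n)=R\sqrt{2n\log(8Nn^2/\delta)}$ for $n\ge1$. The following standard bound also appears as Lemma 1 of Verma et al.

**Lemma 1.** *Under any strategy profile, the following event $\mathcal E$ has probability at least $1-\delta/2$:*
$$\Big|\sum_{s\le t:\,a_s=a}\varepsilon_s\Big|\le\beta(S_t(a))\qquad\text{for all } a \text{ and all } t\le T.$$

**Proof outline.** Apply a Chernoff bound for each agent and each selection count. Complete proofs of all results are in App. A.

**② The recorded estimate.** Agent $a$ *passes the check* in round $t$ if $\mathrm{UCB}_t(x_{t,a})\le\mathrm{UCB}_{t,-a}(x_{t,a})$. After selecting $a_t$, the learner records
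$$\ell_t=\begin{cases}\mathrm{LCB}_{t,-a_t}(x_t)&\text{if $a_t$ passes the check,}\\ \mathrm{LCB}_t(x_t)&\text{otherwise.}\end{cases}\tag{1}$$
The difference $\mathrm{UCB}_t(x_t)-\ell_t$ is at most $2h_{t,-a_t}(x_t)$ in the first case and equals $2h_t(x_t)$ in the second. Hence
$$\mathrm{UCB}_t(x_t)-2Ch_t(x_t)\;\le\;\ell_t\;\le\;\max\{\mathrm{LCB}_t(x_t),\,\mathrm{LCB}_{t,-a_t}(x_t)\}.\tag{2}$$
The analysis uses nothing else about $\ell_t$.

**③ Statistical test.** At the end of round $t$, agent $a$ is eliminated if
$$\boxed{\;\sum_{s\le t:\,a_s=a}(\ell_s-y_s)>\beta(S_t(a)).\;}\tag{3}$$
The printed test, called LOOM, instead eliminates $a$ if
$$\sum_{s\le t:\,a_s=a}\big(\mathrm{LCB}_{t,-a}(x_s)-y_s\big)>\beta(S_t(a)).\tag{4}$$
In (4), every term is recomputed with the estimator of round $t$.

## 4 Incentive-Compatible Contextual Bandit Algorithm: COBRA′

The printed **COBRA** plays the agent with the largest $\mathrm{UCB}_t(x_{t,a})$ among the active agents that pass the check. If none passes, it maximizes $\mathrm{UCB}_{t,-a}(x_{t,a})$. It then applies test (4). We change the selection step and the test.

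> **Algorithm COBRA′.** Start with all agents active. In each round $t$:
> 1. Collect the reports and select $a_t\in\arg\max_{a\in\mathcal N_t}\mathrm{UCB}_t(x_{t,a})$.
> 2. Record $\ell_t$ as in (1) and observe $y_t$.
> 3. Eliminate $a_t$ if it satisfies (3).

**NE guarantee and regret analysis.** We begin with truthful reporting.

**Theorem 1.** *If all agents are truthful, then with probability at least $1-\delta$, COBRA′ eliminates no agent and $\mathfrak R_T\le2H$.*

The next lemma is the core of the paper. Put $G=2B+2R\sqrt{2\log(8NT^2/\delta)}$, which is $\tilde O(1)$.

**Lemma 2.** *Suppose that all agents over-report and Assumption 1 holds. On $\mathcal E$, every agent $a$ satisfies*
$$\sum_{t\le T:\,a_t=a}r_t\;\le\;2C\sum_{t\le T:\,a_t=a}h_t(x_t)+G\sqrt{S_T(a)}.$$

**Theorem 2.** *COBRA′ has the following properties.*

*(a) For every over-reporting profile under which Assumption 1 holds, including every such Nash equilibrium, with probability at least $1-\delta$,*
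$$\mathfrak R_T\le 2CH+G\sqrt{NT}.$$

*(b) Assume the gap condition. Consider a unilateral over-reporting deviation under which Assumption 1 holds and no truthful agent is eliminated. Its gain is at most*
$$\epsilon=\frac{2(C+1)H+G\sqrt T}{\Delta_{\min}}+\frac32\,\delta T .$$

**Corollary 1 (Linear).** *The regret in Theorem 2 is $\tilde O(Cd\sqrt T+\sqrt{NT})$. For $\delta=1/T$, $\;\epsilon=\tilde O(Cd\sqrt T/\Delta_{\min})$.*

**Corollary 2 (Non-linear).** *The same bounds hold with $\tilde d$ in place of $d$.*

These corollaries give every conclusion of Theorems 4 and 5 of Verma et al., now for COBRA′. Their incentive argument also takes $\delta=1/T$, and their $\epsilon$ has an additional term $\sqrt{NT}/\Delta_{\min}$.

**Outline of the proofs.** Optimism and (2) give $r_t\le(\ell_t-y_t)+\varepsilon_t+2Ch_t(x_t)$. Over one agent's rounds, the test controls the first term and $\mathcal E$ controls the second. This is Lemma 2. Adding it over the agents gives part (a). Applying it to the deviator alone and comparing with Theorem 1 gives part (b).

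**Remark 1 (Removing $C$).** If the learner records $\ell_t=\max\{\mathrm{LCB}_t(x_t),\mathrm{LCB}_{t,-a_t}(x_t)\}$, then (2) holds with $1$ in place of $C$, and so does Theorem 2. For linear rewards, the regret is then $\tilde O(d\sqrt T+\sqrt{NT})$ and $\epsilon=\tilde O(d\sqrt T/\Delta_{\min})$, whatever the coverage. This is consistent with the poor-coverage Example 2 of Verma et al., where Assumption 1 fails.

## 5 Failure Examples of COBRA

Both examples have linear rewards with $N=3$, $d=2$, $\lambda=1$ and $L=S=3$. The noise is zero, so any $R\ge0$ is admissible. The contexts form a fixed sequence, which the model permits. Every statement below therefore holds with probability one.

**Proposition 1 (The selection step fails).** *Let $T=2m+1$ with $\alpha(T)\le4\sqrt m$, as holds for all large odd $T$ when $\delta\ge1/T$. There is an instance with $\Delta_{\min}=1$ on which:*

1. *COBRA has regret $m$ under truthful reporting;*
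2. *one agent gains $m$ selections by a unilateral over-reporting deviation.*

*In both runs, Assumption 1 holds, $V_t\preceq16V_{t,-a}$ for all $t$ and $a$, and no agent is eliminated. The runs are unchanged if test (3) replaces test (4).*

**Proof outline.** One honest observation from agent 3 raises the pooled estimate by order $1/t$, but shrinks the width only by $\tilde O(t^{-3/2})$. Agent 3 then fails the check in every later round, although it is optimal.

This refutes both parts of Theorem 4 of Verma et al., and also their truthful regret bound, Theorem 2. Their non-linear theorems contain the linear case, so they fail as well.

**Proposition 2 (The test fails).** *For every $T=20m$, there are an instance and an over-reporting profile on which COBRA has regret $T/10$. Assumption 1 holds, $V_t\preceq16V_{t,-a}$ for all $t$ and $a$, and no agent is eliminated. Moreover, the maximizer of $\mathrm{UCB}_t$ passes the check in every round.*

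**Proof outline.** Two agents over-report in opposite directions, so their biases cancel in the pooled estimate. In test (4), each agent's bias lowers the estimated value of the other's earlier honest reports. This offsets the other's current shortfall.

The check rejects nothing in Proposition 2, so correcting only the selection step leaves that run unchanged. By Proposition 1, correcting only the test is not enough either.

## 6 Conclusion

The main theorem of Verma et al. is false for COBRA as printed. It becomes true, with a short proof, once the learner plays the optimistic arm and holds each agent to the estimates recorded at selection time. Our result keeps the original limitations: it assumes optimism, measures regret against active agents, and excludes deviations that eliminate a truthful agent. Removing these limitations remains open. Our examples also leave open how the printed algorithm behaves under additional assumptions, such as i.i.d. contexts.

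## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed bandit problems with strategic arms. *COLT*, 2019.
- Z. Feng, D. Parkes, and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 2020.
- T. Kleine Buening, A. Saha, C. Dimitrakakis, and H. Xu. Strategic linear contextual bandits. *NeurIPS*, 2024. arXiv:2406.00551.
- L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
- X. Li and Z. Zhong. MESHA: Mechanism-enforced sequential halving for strategic linear bandits. arXiv:2607.14706, 2026.
- A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
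- A. Verma, I. Saha, A. Saha, D. Rus, M. Yokoo, and B. K. H. Low. COBRA: Contextual bandit algorithm for ensuring truthful strategic agents. arXiv:2505.23720, 2025. Numbering follows the version that includes the validity check.

## A Leftover Proofs

### A.1 Leftover proofs from Sec. 3

**Proof of Lemma 1.** The case $R=0$ is trivial. Fix $a$ and $n\ge1$, and let
$$I_s=\mathbb 1\{a_s=a,\ S_s(a)\le n\},\qquad Z=\sum_{s\le T}I_s\varepsilon_s .$$
Each $I_s$ is determined before $\varepsilon_s$ is drawn. The tower rule therefore gives $\mathbb E\exp(\gamma Z-\gamma^2R^2\sum_sI_s/2)\le1$ for all real $\gamma$. Since $\sum_sI_s\le n$, we get $\mathbb E e^{\gamma Z}\le e^{\gamma^2R^2n/2}$, and so
$$\mathbb P(|Z|>\beta(n))\le 2e^{-\beta(n)^2/(2R^2n)}=\frac{\delta}{4Nn^2}.$$
These probabilities sum over $a$ and $n$ to less than $\delta/2$. Whenever $S_t(a)=n$, the sum in the lemma equals $Z$. ∎

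### A.2 Leftover proofs from Sec. 4

**Proof of Theorem 1.** With probability at least $1-\delta/2-(N+1)\delta_0=1-\delta$, both $\mathcal E$ and all the bounds in (B1) hold. By (2), we then have $\ell_s\le f(x_s)=y_s-\varepsilon_s$. On $\mathcal E$, the left side of (3) is thus at most $\beta(S_t(a))$, so nobody is eliminated. The selection rule gives $r_t\le\mathrm{UCB}_t(x_t)-f(x_t)\le2h_t(x_t)$. Summing with (B2) completes the proof. ∎

**Proof of Lemma 2.** For every active agent $b$, over-reporting, Assumption 1 and the selection rule give
$$f(x^\star_{t,b})\le f(x_{t,b})\le\mathrm{UCB}_t(x_{t,b})\le\mathrm{UCB}_t(x_t).$$
Using (2) and $f(x^\star_{t,a_t})=y_t-\varepsilon_t$, we obtain
$$r_t\le(\ell_t-y_t)+\varepsilon_t+2Ch_t(x_t).$$
Let $n=S_T(a)$, which we may assume is positive. Sum this inequality over the first $n-1$ selections of $a$. The terms $\ell_t-y_t$ total at most $\beta(n-1)$, because $a$ survived to be selected again. The terms $\varepsilon_t$ total at most $\beta(n-1)$ on $\mathcal E$. The last selection has regret at most $2B$. Finally, $2\beta(n-1)+2B\le G\sqrt n$. ∎

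**Proof of Theorem 2.** (a) On $\mathcal E$, add Lemma 2 over all agents. Then use (B2) and $\sum_a\sqrt{S_T(a)}\le\sqrt{NT}$.

(b) Let $a$ be the deviator. Let $S^\star$ count the rounds in which $a$ is the best of all $N$ agents. It depends only on the contexts, so its law is the same under every profile.

Under truthful reporting, on the event of Theorem 1, each such round in which $a$ is not selected has regret at least $\Delta_{\min}$. Hence, with probability at least $1-\delta$,
$$S_T(a)\ge S^\star-2H/\Delta_{\min}.$$

Under the deviation, all agents are active whenever $a$ is selected. Each selection of $a$ in a round where it is not the best therefore has regret at least $\Delta_{\min}$. By Lemma 2, with probability at least $1-\delta/2$,
$$S_T(a)\le S^\star+(2CH+G\sqrt T)/\Delta_{\min}.$$

Take expectations and subtract. All counts lie in $[0,T]$, so the two failure events contribute at most $\frac32\delta T$. ∎

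**Proof of Corollaries 1 and 2.** Substitute the values of $H$ from Sec. 2. It remains to verify (B1) and (B2) for linear rewards. We use two results of Abbasi-Yadkori et al. (2011), neither of which involves strategic agents.

Their Theorem 2 concerns observations $y_s=\theta_\star^\top x_s+\varepsilon_s$, where $x_s$ is chosen before the conditionally $R$-sub-Gaussian noise $\varepsilon_s$. It states that with probability at least $1-\delta_0$, for all $t$,
$$\|\hat\theta_t-\theta_\star\|_{V_t}\le R\sqrt{2\log(1/\delta_0)+\log\det(V_t/\lambda)}+\sqrt\lambda\,S .$$
With $j-1$ observations, $\det(V_t/\lambda)\le(1+jL^2/\lambda)^d$, so the right side is at most $\alpha(j)$. Cauchy–Schwarz gives (B1) for $f_t$. For $f_{t,-a}$, apply the same result with the features of $a$'s rounds replaced by zero.

Their Lemma 11 states that every sequence with $\|x_t\|_2\le L$ satisfies
$$\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2d\log\Big(1+\frac{TL^2}{d\lambda}\Big).$$
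Since $\|x_t\|^2_{V_t^{-1}}\le L^2/\lambda$, Cauchy–Schwarz gives (B2) with
$$H=\alpha(T)\sqrt{2\max\{1,L^2/\lambda\}\,dT\log\Big(1+\frac{TL^2}{d\lambda}\Big)}=\tilde O(d\sqrt T).\qquad∎$$

### A.3 Leftover proofs from Sec. 5

Here $\alpha(j)=\rho(j)+3$, where $\rho(j)^2=2R^2\log((1+9j)/\delta_0)$. We use three facts.

- **(F1)** Both $\rho(j)/\sqrt j$ and $\alpha(j)/\sqrt j$ are non-increasing, because $\rho^2$ is concave and nonnegative on $[0,\infty)$.
- **(F2)** For $j\ge1$, $\alpha(2j)^2\le\frac32\alpha(j)^2$. Indeed, doubling $j$ adds at most $\log2$ to a logarithm that is at least $\log4$.
- **(F3)** If every observation satisfies $y_s=\theta_\star^\top x_s$, then $\hat\theta=\theta_\star-V^{-1}\theta_\star$. Hence $|\hat\theta^\top x-f(x)|\le3\|x\|_{V^{-1}}$, and all confidence bounds are valid. In that case Assumption 1 holds, and neither test eliminates anyone.

Any feature not specified below is $0$ and is reported truthfully. Its upper confidence bound is $0$. Bounds scale linearly when a report is multiplied by a positive number. An agent that has never been selected passes the check with equality.

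**Proof of Proposition 1.** Let $\theta_\star=(1,2)$ and $z=(1,1)$. In all rounds except round $m+1$, agents 1 and 2 take turns being *on duty*. The true features are:

| Rounds | Agent on duty | Agent 3 |
|---|---|---|
| $1,\dots,m$ | $e_1$ (reward 1) | $0$ |
| $m+1$ | nobody | $z$ (reward 3) |
| $m+2,\dots,T$ | $e_1$ (reward 1) | $2e_1$ (reward 2) |

Thus $\Delta_{\min}=1$.

*Two formulas.* Suppose the data are $j-1$ exact observations along $e_1$, and let $v=1+\sum_s\|x_s\|_2^2$. By (F3), the upper bound at $e_1$ is
$$U(j,v)=1+\Big(\frac3{\sqrt v}-\frac1v\Big)+\frac{\rho(j)}{\sqrt v}.$$
The bracket decreases for $v\ge1$. With (F1), this gives
$$U(j,v)\le U(j',j')\qquad\text{whenever } v\ge j\ge j'\ge1.\tag{5}$$

Suppose instead that the data are $k$ copies of $e_1$ and one copy of $z$. Then
$$V=\begin{pmatrix}k+2&1\\1&2\end{pmatrix},\qquad V^{-1}e_1=\frac{(2,-1)}{2k+3}.$$
This vector is orthogonal to $\theta_\star$. By (F3), the upper bound at $e_1$ is
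$$W(k)=1+\frac{\alpha(k+2)}{\sqrt{k+3/2}}.$$
The function $W$ is non-increasing, by (F1) and because $(k+2)/(k+3/2)$ decreases.

*The truthful run.* We argue by induction on the round. In the first $m$ rounds, only the agent on duty has a positive upper bound. It passes the check by (5) and is selected. In round $m+1$, agent 3 has no history, so it passes and is selected.

In each later round, the data are $z$ and $k\ge m$ copies of $e_1$, with $k+2\le T$. Agent 3 fails the check, because
$$\begin{aligned}W(k)-U(k+1,k+1)&\ge\frac1{k+1}-\alpha(k+2)\Big(\frac1{\sqrt{k+1}}-\frac1{\sqrt{k+3/2}}\Big)\\&\ge\frac1{k+1}-\frac{\alpha(T)}{4(k+1)^{3/2}}>0.\end{aligned}$$
The agent on duty passes, since its leave-one-out bound is $W(k')$ for some $k'\le k$. It is selected, at regret $1$. Hence $\mathfrak R_T=m$ and $S_T(3)=1$.

*The deviation.* Agent 3 reports $3e_1$ in place of $z$ and is otherwise truthful. This meets the definition of over-reporting, since $f(3e_1)=f(z)$. It is still selected in round $m+1$.

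All observations are now exact, lie along $e_1$, and have norm at least $1$. Those of agents 1 and 2 have norm exactly $1$. By (5), agent 3 passes the check in every later round, and it has the largest upper bound. Hence $S_T(3)=m+1$.

*The hypotheses.* Fact (F3) applies to both runs. For coverage, let $M_{t,a}=V_t-V_{t,-a}$. Alternation gives $M_{t,a}\preceq V_{t,-a}$ for $a=1,2$. In the truthful run, $M_{t,3}\preceq zz^\top\preceq2I$. Under the deviation, $M_{t,3}=0$ for $t\le m+1$, and afterwards $M_{t,3}\preceq(9+4m)e_1e_1^\top\preceq9V_{t,-3}$. In every case, $V_t\preceq10V_{t,-a}$. ∎

**Proof of Proposition 2.** Let $\theta_\star=e_2$, $n=9m$, $u_1=e_1$ and $u_2=-e_1$. Agent 1 is on duty in odd rounds and agent 2 in even rounds. The agent $a$ on duty behaves as follows:

| Rounds | True feature | Report | Reward |
|---|---|---|---|
| first $2n$ (*early*) | $u_a$ | $u_a$ | $0$ |
| last $2m$ (*late*) | $-e_2$ | $-2u_a$ | $-1$ |

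Every report has value $0$ under $f$, so all agents over-report. We show by induction that the agent on duty has a positive upper bound and passes the check, and that nobody is eliminated. It follows that this agent maximizes $\mathrm{UCB}_t$ and is always selected, and that Assumption 1 holds.

*Early rounds.* All estimates and rewards are $0$. With $j-1$ observations, the upper bound at $u_a$ is $\alpha(j)/\sqrt j>0$. The check passes by (F1). The left side of (4) is at most $0$, so nobody is eliminated.

*Selection in late rounds.* Suppose that $a$ is on duty and has $i$ late observations, while the other of agents 1 and 2 has $k$. Then $i\le k\le m$. Put $v'=1+n+4k\le14m$ and $v=v'+n+4i$. The estimators are
$$\hat\theta_t=\frac{2(i-k)}{v}\,u_a,\qquad \hat\theta_{t,-a}=-\frac{2k}{v'}\,u_a .$$
Their values at the report $-2u_a$ satisfy $0\le4(k-i)/v\le4k/v'$. Since $v\ge v'+n\ge\frac32v'$, fact (F2) orders the widths in the same way:
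$$\frac{2\alpha(1+2n+i+k)}{\sqrt v}\le\frac{2\alpha(1+n+k)}{\sqrt{v'}} .$$
So $a$ has a positive upper bound and passes the check.

*The test in late rounds.* Agent 3 is never selected, so it cannot satisfy (4). For $a\in\{1,2\}$, let $i$ count its late selections through round $t$, and let $k$ count the other agent's late selections before round $t$. Then $i\le k+1$ and $i,k\le m$, and the formula for $\hat\theta_{t,-a}$ still applies.

The reports of $a$ add up to $(n-2i)u_a$. The widths of its early reports alone add up to at least $3n/\sqrt{v'}\ge1$. Since $2(n-2i)\ge14m\ge v'$,
$$\sum_{s\le t:\,a_s=a}\mathrm{LCB}_{t,-a}(x_s)\le-\frac{2k(n-2i)}{v'}-1\le-k-1\le-i=\sum_{s\le t:\,a_s=a}y_s .$$
Thus (4) does not hold, which completes the induction.

*Coverage and regret.* All reports lie along $e_1$. The sums of squared norms of the selected reports of agents 1 and 2 never differ by more than $4$. Hence $V_t\preceq5V_{t,-a}$ for all $t$ and $a$. Each late round earns $-1$ while agent 3 offers $0$, so $\mathfrak R_T=2m=T/10$. ∎
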